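\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{ex}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\dd}{\mathsf{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{Preference Robust Modified Optimized Certainty Equivalent:\\
Short Proofs by Pointwise Comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu and Xu \cite{WX22} propose the robust modified optimized certainty
equivalent (RMOCE) and support it with two guarantees: an error bound for its
piecewise linear approximation, and quantitative statistical robustness of its
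plug-in estimator. In this paper, we give a short, self-contained proof of
each. First, we derive the error bound by taking the minimum of the nominal
utility function and a shifted utility function. No distance between ambiguity
sets has to be estimated, and the constant improves from $10\max\{2,L\}$ to
$2L$. A refinement gives the optimal constant $L/2$. Second, we derive
statistical robustness by exhibiting one test function which bounds the effect
of contamination sample by sample. No lemma on product measures is needed.
\end{abstract}

\section{Introduction}

Let $\xi$ be an uncertain income with distribution $P$, let $X\subset\R$ be a
nonempty set of amounts which may be consumed at present, and let $\mathcal U$
be a nonempty set of plausible utility functions. Wu and Xu \cite{WX22} value
the income by
\begin{equation}\label{eq:RMOCE}
{\rm (RMOCE)}\qquad
\sup_{x\in X}\ \inf_{u\in\mathcal U}\ \{u(x)+\E_P[u(\xi-x)]\}.
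\end{equation}
The model combines a variant of the optimized certainty equivalent of Ben-Tal
and Teboulle \cite{BT86} with the worst-case treatment of preferences of
Armbruster and Delage \cite{AD15}. To compute it, one restricts the utility
functions to be piecewise linear and replaces $P$ by data which may be
contaminated. The two steps are justified by the two principal theorems of
\cite{WX22}, the error bound (Theorem~4.2 there) and the statistical robustness
theorem (Theorem~6.1 there). Neither is designated as the main theorem, so we
prove both. We do not discuss the algorithm in \cite{WX22} or its extension of
the approximation scheme to unbounded domains.

Error bounds of this kind are usually obtained by first measuring how far the
ambiguity set moves under discretization. Guo et al.~\cite{GXZ24} do so for sets
given by moment conditions, Liu et al.~\cite{LCX21} for balls in a multistage
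model, and Wu et al.~\cite{WZWX23} for several attributes. The proof in
\cite{WX22} has four stages: a cited interpolation estimate, a lemma on balls
with different centers and radii, a bound on a Hausdorff distance, and a
transfer of that bound to the optimal value. When there is only one function to
approximate, monotonicity offers a shorter route. Pl\"uckebaum and Weber
\cite{PW26} enclose a known utility function between piecewise linear ones, and
Jin et al.~\cite[Section~5.3]{JLH25} bound a known distortion function by
shifting a lower approximation upwards and capping it at one. These are the
closest precedents we know for our construction.

Quantitative statistical robustness of preference robust models originates with
Guo and Xu \cite{GX21}, who work with the Kantorovich metric. Wang et
al.~\cite{WXM20} develop the theory for Fortet--Mourier metrics. The proof in
\cite{WX22} establishes growth, integrability and Lipschitz estimates for the
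estimator, and then cites a lemma of \cite{WXM20} to pass from product measures
to their marginals.

In this paper, we replace each of the two arguments by a pointwise inequality.
For the error bound, we shift a utility function upwards and cap it at the
\emph{center of the ball}. This lets us pass between the exact and the
discretized balls without increasing the deviation from the center at any
point. For statistical robustness, we couple the real and the contaminated
samples so that one test function dominates the changes in all the objective
functions at once. The coupling and the test function are classical: they
underlie the formulas for the Kantorovich and Fortet--Mourier metrics on the
line, see Vallender \cite{Val74}, Rachev \cite{Rac91} and
\cite[(3.8)]{WXM20}. Our contribution there is to apply them directly to the
estimator. Neither proof relies on a result from the works cited.

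Section~\ref{sec:error} treats the error bound, Section~\ref{sec:stat} treats
statistical robustness, and Section~\ref{sec:concl} concludes.

\section{Piecewise linear approximation of RMOCE}\label{sec:error}

\subsection{Balls of utility functions}

We begin with the setting of \cite[Section~4]{WX22}. Let $\U_L$ be the set of
nondecreasing, concave, $L$-Lipschitz functions on $[a,b]$ with $u(a)=0$ and
$u(b)=1$. Fix $a=t_1<\dots<t_N=b$. We call the intervals $[t_{i-1},t_i]$
\emph{cells} and write $\beta_N$ for the largest cell length. Let $\U_N$
consist of the members of $\U_L$ which are affine on each cell, and let $\Pi f$
be the piecewise linear interpolant of $f$ at $t_1,\dots,t_N$. The map $\Pi$ is
linear and fixes each member of $\U_N$. If $u\in\U_L$, then its successive
chords lie below its graph and have nonincreasing slopes in $[0,L]$. Hence
$\Pi u\le u$ and $\Pi u\in\U_N$.

For a class $\G$ of test functions, put
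\[
\dd_\G(u,v):=\sup_{g\in\G}\left|\int_a^b g\,du-\int_a^b g\,dv\right|.
\]
Let $\G_K$ be the class of $1$-Lipschitz functions and $\G_I$ the class of
indicators of the intervals $(a,t]$, $t\in[a,b]$. For $u,v\in\U_L$,
\begin{equation}\label{eq:norms}
\dd_{\G_K}(u,v)=\int_a^b|u-v|\,dt,\qquad
\dd_{\G_I}(u,v)=\max_{[a,b]}|u-v|.
\end{equation}
Indeed, $u-v$ vanishes at $a$ and $b$. Thus for $g\in\G_K$ we have
$\int g\,d(u-v)=\int g'(v-u)\,dt$, whose absolute value is largest for
$g'=\sgn(v-u)$, while the indicator of $(a,t]$ gives $u(t)-v(t)$.

Throughout this section, $\G$ is one of $\G_K$, $\G_I$ and $\G_K\cup\G_I$. In
the last case $\dd_\G$ is the larger of the two quantities in \eqref{eq:norms}.
So in all three cases,
\begin{equation}\label{eq:mono}
|u-v|\le|\tilde u-\tilde v|\ \text{ on }[a,b]
\quad\Longrightarrow\quad
\dd_\G(u,v)\le\dd_\G(\tilde u,\tilde v).
\end{equation}

Given $u^0\in\U_L$ and $r\ge0$, set $u_N^0:=\Pi u^0$ and
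\[
\B:=\{u\in\U_L:\dd_\G(u,u^0)\le r\},\qquad
\B_N:=\{u\in\U_N:\dd_\G(u,u_N^0)\le r\}.
\]
Let $R(\xi)$ and $R_N(\xi)$ be the values of \eqref{eq:RMOCE} for
$\mathcal U=\B$ and $\mathcal U=\B_N$. To make them defined for every $X$ and
$P$, including $X=\R$, we extend utility functions by $0$ to the left of $a$
and by $1$ to the right of $b$. The extension plays no role if $X$ is restricted
so that $x$ and $\xi-x$ stay in $[a,b]$.

\subsection{Error bound on the optimal value}

Theorem~4.2 of \cite{WX22} asserts that
$|R(\xi)-R_N(\xi)|\le10\max\{2,L\}\beta_N$ when $\G=\G_K\cup\G_I$. The next
theorem contains that assertion. We write $z_+:=\max\{z,0\}$.

\begin{theorem}\label{thm:error}
For every $u^0\in\U_L$ and $r\ge0$,
\[
|R(\xi)-R_N(\xi)|\le2L\beta_N.
\]
\end{theorem}

\begin{proof}
Let $\delta:=L\beta_N$. It suffices to show that \emph{for every $u$ in either
ball, the other ball contains some $v\le u+\delta$}. For then replacing $u$ by
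$v$ raises the objective in \eqref{eq:RMOCE} by at most $2\delta$. The two
infima therefore differ by at most $2\delta$ at every $x$, and so do their
suprema.

Given $u\in\U_L$, define
\begin{equation}\label{eq:cap}
f:=u^0-u,\qquad \bar u:=\min\{u^0,\,u+\delta\}=u^0-(f-\delta)_+ .
\end{equation}
A minimum of two nondecreasing concave $L$-Lipschitz functions has the same
three properties, and $\bar u(a)=0$, $\bar u(b)=1$. Thus $\bar u\in\U_L$ and
$\Pi\bar u\le\bar u\le u+\delta$. The slopes of $u^0$ and $u$ both lie in
$[0,L]$, so $f$ is $L$-Lipschitz and
\begin{equation}\label{eq:cell}
f(s)-\delta\le f(t)\qquad\text{whenever $s$ and $t$ lie in the same cell.}
\end{equation}

Case 1. $u\in\B$. By \eqref{eq:cell}, $0\le(f(s)-\delta)_+\le|f(t)|$ at both
endpoints $s$ of a cell containing $t$. Interpolating between these endpoints
gives
\[
|u_N^0-\Pi\bar u|=\Pi\bigl[(f-\delta)_+\bigr]\le|f|=|u^0-u|.
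\]
By \eqref{eq:mono}, $v:=\Pi\bar u$ belongs to $\B_N$.

Case 2. $u\in\B_N$. Apply \eqref{eq:cell} at both endpoints $t$ of a cell
containing $s$. Interpolating gives $f-\delta\le\Pi f=u_N^0-u$, and hence
\[
|u^0-\bar u|=(f-\delta)_+\le|u_N^0-u|.
\]
By \eqref{eq:mono}, $v:=\bar u$ belongs to $\B$.
\end{proof}

The metric enters the proof only through \eqref{eq:mono}. The theorem therefore
also holds, for example, for balls in weighted $L^q$ norms.

\subsection{Optimal constant and distance between the balls}

This subsection contains two complements, neither of which is needed for the
main proofs. The first shows that a smaller shift in \eqref{eq:cap} is enough.

\begin{prop}\label{prop:sharp}
For each of the three choices of $\G$, $|R(\xi)-R_N(\xi)|\le L\beta_N/2$.
\end{prop}

\begin{proof}
We use \eqref{eq:cap} with $\delta:=L\beta_N/4$ and check the two cases again.

Case 1. Let $e:=u_N^0-\Pi\bar u=\Pi[(f-\delta)_+]$. Clearly
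$0\le e\le\max|f|$. Let $s$ be an endpoint of a cell of length $h$, and let $J$
be the half of that cell adjacent to $s$. Since $f$ is $L$-Lipschitz, its mean
over $J$ is at least $f(s)-Lh/4$. Therefore
\[
\frac h2\,(f(s)-\delta)_+\le\int_J|f|\,dt.
\]
Summing over all half cells yields $\int_a^b e\,dt\le\int_a^b|f|\,dt$. By
\eqref{eq:norms}, $\Pi\bar u\in\B_N$.

Case 2. At a point $t=s+\theta h$ of a cell $[s,s+h]$,
\[
u^0(t)-u_N^0(t)=(1-\theta)[u^0(t)-u^0(s)]-\theta[u^0(s+h)-u^0(t)]
\le\theta(1-\theta)Lh\le\delta.
\]
Thus $f-\delta\le u_N^0-u$ still holds, and $\bar u\in\B$ as before.
\end{proof}

\begin{ex}
The factor $1/2$ cannot be reduced. Take $[a,b]=[0,1]$, $L=2$,
$u^0(t)=\min\{2t,1\}$, $r=0$, $\xi\equiv1$, $X=\R$, and a uniform grid with an
odd number of cells. Both objectives are symmetric about $x=1/2$, concave on
$[0,1]$ and equal to $1$ outside $(0,1)$, so both are maximized at $x=1/2$.
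Hence $R(\xi)=2$ and $R_N(\xi)=2u_N^0(1/2)=2-\beta_N$. The difference is
$L\beta_N/2$.
\end{ex}

The second complement concerns the intermediate result that we have bypassed.
Theorem~4.1 of \cite{WX22} bounds the Hausdorff distance between $\B$ and
$\B_N$ under $\dd_\G$ by $5\max\{2,L\}\beta_N$. We recover it using the idea,
taken from \cite[Lemma~4.1]{WX22}, of contracting towards the center.

\begin{prop}
The Hausdorff distance between $\B$ and $\B_N$ under $\dd_\G$ is at most
$3\varepsilon$, where $\varepsilon:=\max\{1,L\}\beta_N$.
\end{prop}

\begin{proof}
Let $u\in\U_L$. On each cell, $|u-\Pi u|$ is at most the increment of $u$ over
the cell. The increments are at most $L\beta_N$ and sum to $1$, so
$\dd_\G(u,\Pi u)\le\varepsilon$ by \eqref{eq:norms}. Put
$\lambda:=r/(r+2\varepsilon)$. If $u\in\B$, then
$\dd_\G(\Pi u,u_N^0)\le r+2\varepsilon$. Thus $\lambda\Pi u+(1-\lambda)u_N^0$
lies in $\B_N$, within $2\varepsilon$ of $\Pi u$ and within $3\varepsilon$ of
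$u$. If $u\in\B_N$, then $\dd_\G(u,u^0)\le r+\varepsilon$. Thus
$\lambda u+(1-\lambda)u^0$ lies in $\B$, within $2\varepsilon$ of $u$.
\end{proof}

\section{Quantitative statistical robustness}\label{sec:stat}

\subsection{The estimator and the metrics}

We now let $\mathcal U$ be an arbitrary nonempty set of real functions on $\R$.
The plug-in estimator of \eqref{eq:RMOCE} from $n$ observations is
\[
\hat R_n(\xi^1,\dots,\xi^n):=\sup_{x\in X}\ \inf_{u\in\mathcal U}\
\frac1n\sum_{k=1}^n\bigl[u(x)+u(\xi^k-x)\bigr].
\]
We wish to compare its law under real data, drawn from $P$, with its law under
contaminated data, drawn from $Q$.

Fix $p\ge1$ and put $w(t):=\max\{1,|t|\}^{p-1}$. Let $\G_p$ be the class of
functions $g:\R\to\R$ with
\[
|g(s)-g(t)|\le\max\{w(s),w(t)\}\,|s-t|\qquad\text{for all }s,t\in\R.
\]
The Fortet--Mourier metric is
$\dd_{FM,p}(P,Q):=\sup_{g\in\G_p}|\E_P[g]-\E_Q[g]|$, and the Kantorovich metric
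is $\dd_K:=\dd_{FM,1}$. Let $\mathcal M_p$ be the set of distributions with a
finite $p$-th absolute moment. Every $g\in\G_p$ satisfies
$|g(t)-g(0)|\le|t|+|t|^p$, so $\dd_{FM,p}$ is defined and finite on
$\mathcal M_p$.

\subsection{Statistical analysis}

\begin{theorem}\label{thm:stat}
Assume that $\hat R_n$ is real-valued and that, for some $L>0$ and all
$x\in X$, $u\in\mathcal U$ and $s,t\in\R$,
\begin{equation}\label{eq:lip}
|u(s-x)-u(t-x)|\le L\max\{w(s),w(t)\}\,|s-t|.
\end{equation}
Then
\begin{equation}\label{eq:stat}
\dd_K\bigl(P^{\otimes n}\circ\hat R_n^{-1},\,
Q^{\otimes n}\circ\hat R_n^{-1}\bigr)\le L\,\dd_{FM,p}(P,Q)
\qquad\text{for all }P,Q\in\mathcal M_p.
\end{equation}
\end{theorem}

This contains \cite[Theorem~6.1]{WX22}. Condition (a) there is \eqref{eq:lip},
and the class $\mathcal M^\phi$ there, with $\phi(t)=C_0+L(|t|+|t|^p)$, is
$\mathcal M_p$. Condition (b) there makes $\sup_{u\in\mathcal U}|u|$ finite and
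continuous. Since $X$ is compact in \cite{WX22}, this implies that $\hat R_n$
is real-valued.

\begin{proof}
Let $F$ and $G$ be the distribution functions of $P$ and $Q$, and define
\[
g(t):=\int_0^t w(s)\,\sgn\bigl(G(s)-F(s)\bigr)\,ds.
\]
On any compact interval $w$ is largest at an endpoint, so $g\in\G_p$.

Let $V^1,\dots,V^n$ be independent and uniform on $(0,1)$, and put
$\xi^k:=F^{-1}(V^k)$ and $\eta^k:=G^{-1}(V^k)$. Here $F^{-1}$ is the quantile
function, characterized by $F^{-1}(v)\le s\iff v\le F(s)$. The vectors
$\boldsymbol\xi=(\xi^k)$ and $\boldsymbol\eta=(\eta^k)$ have laws
$P^{\otimes n}$ and $Q^{\otimes n}$. If $\eta^k\le s<\xi^k$, then
$F(s)<V^k\le G(s)$, so the sign in the definition of $g$ is $+1$. If
$\xi^k\le s<\eta^k$, it is $-1$ for the same reason. Hence
\[
g(\xi^k)-g(\eta^k)=\left|\int_{\eta^k}^{\xi^k}w(s)\,ds\right|.
\]
By \eqref{eq:lip}, $u(\cdot-x)$ is locally Lipschitz and its derivative is at
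most $Lw$ in absolute value almost everywhere. Consequently
\[
|u(\xi^k-x)-u(\eta^k-x)|\le L\bigl[g(\xi^k)-g(\eta^k)\bigr].
\]
The right-hand side depends on neither $u$ nor $x$. Averaging over $k$, and
then taking the infimum in $u$ and the supremum in $x$, we obtain
\begin{equation}\label{eq:path}
|\hat R_n(\boldsymbol\xi)-\hat R_n(\boldsymbol\eta)|
\le\frac Ln\sum_{k=1}^n\bigl[g(\xi^k)-g(\eta^k)\bigr].
\end{equation}
The function $\hat R_n$ is continuous by \eqref{eq:lip}, so we may take
expectations:
\begin{equation}\label{eq:mean}
\E|\hat R_n(\boldsymbol\xi)-\hat R_n(\boldsymbol\eta)|
\le L\bigl(\E_P[g]-\E_Q[g]\bigr)\le L\,\dd_{FM,p}(P,Q).
\end{equation}
With either distribution replaced by the point mass at $0$, \eqref{eq:mean}
also shows that both estimators are integrable. Finally, for $1$-Lipschitz $h$,
the quantity $|\E h(\hat R_n(\boldsymbol\xi))-\E h(\hat R_n(\boldsymbol\eta))|$
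is at most the left-hand side of \eqref{eq:mean}. This proves \eqref{eq:stat}.
\end{proof}

Independence of the $V^k$ serves only to identify the laws of the two samples.
The same bound therefore holds for dependent samples with marginals $P$ and $Q$
which share a copula.

\begin{ex}
The constant in \eqref{eq:stat} is attained for all $p$ and $n$. Let
$\mathcal U$ consist of the single function $u(t)=Lt$, and let $P$ and $Q$ be
the point masses at $0$ and $1$. Then $\hat R_n$ is $L$ times the sample mean,
$\dd_{FM,p}(P,Q)=1$, and both sides of \eqref{eq:stat} equal $L$.
\end{ex}

\section{Conclusion}\label{sec:concl}

We have reproved the two principal guarantees for RMOCE from first principles.
First, the error bound follows from the single construction \eqref{eq:cap},
which removes the comparison of ambiguity sets in the Hausdorff distance and
leads to the optimal constant. Second, statistical robustness follows from the
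single inequality \eqref{eq:path}, which removes both the lemma on product
measures and the separate integrability estimates for the estimator.

\end{document}
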